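# EXACT AVERAGE OPTIMALITY OF LARGE UNIFORM GRIDS FOR GLOBAL OPTIMIZATION OF SMOOTH GAUSSIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A passive algorithm fixes its observation sites before any function value is seen. We find the best passive algorithms for maximizing any nonconstant stationary Gaussian process on the circle with three mean square derivatives. For each $q\ge1$, once the number of observations exceeds a threshold depending on the process and on $q$, the $q$th moment of the error is minimized exactly by the designs that are equally spaced modulo the minimal period. The result follows from a stability inequality whose constant is asymptotically sharp. The threshold cannot be made independent of the process, and the Gaussian assumption cannot be dropped.

## 1 INTRODUCTION

A random function on the circle is observed at $n$ sites chosen in advance, and its maximum is estimated by the largest value seen. Calvin (1994) obtained the limiting distribution of the error for a uniform grid and for independent uniform sites. When the peak is locally quadratic, the means of the two limits differ by a factor of 6 in favor of the grid. He also pointed out that the optimal passive algorithm is not evident even for stationary Gaussian processes, and gave an example in which the grid is not optimal.

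We replace this limiting comparison of two algorithms by an exact comparison of all passive algorithms. For a nonconstant stationary Gaussian process with three mean square derivatives, and for all sufficiently large $n$, the uniform grid is optimal if and only if $n$ is coprime to the number of minimal periods in the circle. Thus the periodicity behind Calvin's example is the only obstruction that persists.

Much of the later work concerns Brownian motion. The order of the passive error is due to Ritter (1990), and the limit law for the grid to Asmussen, Glynn and Pitman (1995). Al-Mharmah and Calvin (1996) and Calvin (1996) study asymptotically optimal designs, and Alabert and Caballero (2018) compare designs with few points. For smooth processes, maxima on a given lattice are studied by Taylor, Worsley and Gosselin (2007) and Cheng and Ginos (2026). Optimality of the grid up to a factor $1+o(1)$ reduces to quantization of the uniform distribution (Graf and Luschgy 2000); Lemma 1 below is that standard step. We know of no earlier exact result for smooth Gaussian processes with more than one frequency. Exact results for pair energies, such as Cohn and Kumar (2007), do not apply, because the error is not a sum over pairs of sites.

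The difficulty is that the best observation may lie on a secondary peak, which couples distant sites. The natural bound on this coupling has the same order as the cost of slowly deforming the grid. We show that its leading term cancels.

Section 2 fixes notation. Section 3 states the theorems and derives them from estimates on second derivatives, which are proved in Section 4. Section 5 gives a non-Gaussian counterexample.

## 2 BACKGROUND

Functions on the circle $\mathbb R/\mathbb Z$ are identified with 1-periodic functions on the line. A *design* $T$ with $n$ points is a list $t_0\le\dots\le t_{n-1}\le t_n=t_0+1$. Its gaps are $g_i=t_{i+1}-t_i$, indexed modulo $n$, and its mesh is $h=\max_i g_i$. The uniform grid $G_n$ has $t_i=i/n$. With $f^*=\max f$, the error is

$$\Delta(T)=f^*-\max_i f(t_i).$$

Fix a real $q\ge1$ and put

$$e(T)=E\,\Delta(T)^q,\qquad S(T)=\sum_i g_i^{2q+1}. \tag{1}$$

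The average error is the case $q=1$. By convexity, $S(T)\ge n^{-2q}$, with equality only for rotations of $G_n$. A randomized passive algorithm is a random design independent of $f$.

We use two published facts.

* A continuous Gaussian process on a compact metric space with $\operatorname{Var}(f(s)-f(t))>0$ for $s\ne t$ almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6).
* A Gaussian process with $C^1$ paths almost surely does not vanish together with its derivative at any point of the open set where its variance is positive. This is Bulinskaya's lemma (Azaïs and Wschebor 2009, Chapter 1).

Throughout, $\|\cdot\|$ is the $C^2$ norm. The letter $C$ denotes constants that do not depend on the design or on $n$.

## 3 PROBABILITIES ON SMOOTH GAUSSIAN FUNCTIONS

Let $\xi_k,\zeta_k$ be independent standard normal variables and

$$f(t)=\sum_{k\ge0}\sqrt{p_k}\,(\xi_k\cos2\pi kt+\zeta_k\sin2\pi kt). \tag{2}$$

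Every centered, continuous, stationary Gaussian process on the circle has this law for some $p_k\ge0$. A constant mean would not affect the error. We assume that

$$J=\{k\ge1:p_k>0\}\ne\emptyset,\qquad \sum_k k^6p_k<\infty. \tag{3}$$

No nondegeneracy is required; in particular, $f$ may be a trigonometric polynomial. Under (3) the paths are $C^2$, $f'''$ is square integrable, and $\|f\|$ has all moments. The minimal period is $1/m$, where $m=\gcd J$.

The following perturbation of Calvin's example shows that a threshold on $n$ is needed even when $m=1$, and that it must depend on the process.

**Example 1** Fix an even $n$. Let $p_2=1$, $p_1=\varepsilon$, and let the other $p_k$ vanish. If $\varepsilon=0$, then $f(t)=\tilde f(2t)$ for a sinusoid $\tilde f$ with uniform phase. The grid $G_n$ observes $\tilde f$ on $G_{n/2}$. The design $t_i=i/(2n)$, $0\le i<n$, observes it on $G_n$ and is strictly better. By continuity it remains better for small $\varepsilon>0$. □

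When $m=1$, the maximizer $x^*$ is almost surely unique. By rotation invariance it is uniform and independent of the shape $\phi(y)=f^*-f(x^*+y)$. Bulinskaya's lemma, applied to $f'$, gives $H=\phi''(0)>0$ almost surely. Define

$$\kappa=\frac{E H^q}{8^q(2q+1)}. \tag{4}$$

This is the $q$th moment of $HU^2/8$, with $U$ uniform on $[0,1]$ and independent of $H$. That variable is the limit in law of $n^2\Delta(G_n)$ given by Theorem 1 of Calvin (1994).

### 3.1 Uniform Grid Algorithm

**Theorem 1** *Assume (2), (3) and $m=1$, and let $q\ge1$. For every $0<c<\kappa$ there is $\eta>0$ such that, for all $n$, every $n$-point design with mesh at most $\eta$ satisfies*

$$e(T)-e(G_n)\ \ge\ c\,\Big(\sum_i g_i^{2q+1}-n^{-2q}\Big). \tag{5}$$

*This is false for every $c>\kappa$. Moreover, there are $c>0$ and $n_0$ such that (5) holds for all designs with $n\ge n_0$ points, whatever their mesh.*

**Theorem 2** *Assume (2) and (3), and let $q\ge1$. There is $n_0$, depending on $(p_k)$ and $q$, such that the following holds for $n\ge n_0$. An $n$-point design minimizes $E\Delta^q$ if and only if the points $mt_i$ form a rotation of $G_n$ modulo 1. A randomized passive algorithm is optimal if and only if its design almost surely has this property. In particular, $G_n$ is optimal if and only if $\gcd(m,n)=1$.*

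The proofs rest on a first-order lemma and a second-order proposition. Both assume $m=1$.

**Lemma 1**

*(a) As $g_i\to0$, uniformly in the other points,*
$$E[\Delta(T)^q;\,x^*\in[t_i,t_{i+1}]]=(\kappa+o(1))g_i^{2q+1}.$$
*Hence $e(T)/S(T)\to\kappa$ as $h\to0$.*

*(b) If $n\ge2$ and $T^{(i)}$ is $T$ with $t_i$ deleted, then $\sum_i\big(e(T^{(i)})-e(T)\big)\le CS(T)$.*

*(c) For each $\eta>0$, the infimum of $e$ over designs with mesh at least $\eta$ is positive.*

**Proof:** Write $|y|$ for the distance to 0 on the circle, and let $d$ be the distance from $x^*$ to $T$. Then

$$\min_{|y|\ge d}\phi(y)\ \le\ \Delta(T)\ \le\ \max_{|y|=d}\phi(y)\ \le\ \tfrac12\|f''\|_\infty d^2. \tag{6}$$

For fixed $\phi$, the minimum and the maximum in (6) are both $(H/2+o(1))d^2$ as $d\to0$. The integral of $d^{2q}$ over a gap of length $g$ is $g^{2q+1}/(4^q(2q+1))$. Part (a) follows by independence and dominated convergence.

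For a given path, at most one deletion changes the error. After that deletion, an endpoint of the gap containing $x^*$ is still present. The new error is therefore at most $\|f''\|_\infty g^2/2$, where $g$ is the length of that gap. Taking the $q$th moment gives (b).

For (c), use the lower bound in (6) when $x^*$ lies in the middle half of a largest gap. □

**Proposition 1** *On designs with $n\ge4$ distinct points, $e$ is twice continuously differentiable, and its Hessian form is*

$$D^2e[u,u]=\sum_{0\le i<j<n}w_{ij}(u_i-u_j)^2. \tag{7}$$

*The weights $w_{ij}=w_{ji}$ have the following properties.*

*(a) As $h\to0$, uniformly over designs and over $i$,*
$$w_{i,i+1}\ge2q(2q+1)\kappa\, g_i^{2q-1}-o(h^{2q-1}).$$

*(b) If $t_i$ and $t_j$ are not cyclic neighbors, then $|w_{ij}|\le Ch^{2q+2}$.*

*(c) Almost every $s\in(0,1/2)$ has the following property. Take designs with $n\to\infty$ and $h=O(1/n)$, and in each a pair of points with $t_j-t_i\to s$ modulo 1. If the four gaps adjacent to these points are asymptotic to $1/n$, then $n^{2q+2}w_{ij}\to0$.*

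The proposition is proved in Section 4. The argument below begins with an exchange of one point, a device familiar in quantization (Graf, Luschgy and Pagès 2008). It then lets a convex interaction between neighbors dominate the others, as in one-dimensional crystallization problems (see Blanc and Lewin 2015).

**Proof of Theorem 1:** Fix $0<c<c'<\kappa$. Bisecting a gap of length $g$ lowers $S$ by $(1-4^{-q})g^{2q+1}$. By Lemma 1(a), there is $\eta>0$ such that, for $g\le\eta$, it lowers $e$ by at least $c'(1-4^{-q})g^{2q+1}$.

For large $n$, let $T_n$ minimize $e-cS$ over the compact set of $n$-point designs with $t_0=0$ and $h\le\eta$. We claim that $T_n=G_n$ for all large $n$. This proves (5) for large $n$, and decreasing $\eta$ then excludes the remaining $n$. Suppose instead that $T_n\ne G_n$ along a subsequence.

*Step 1: the mesh is $O(1/n)$.* Bisect a largest gap of $T_n$. This lowers $e-cS$ by at least $(c'-c)(1-4^{-q})h^{2q+1}$.

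At least $n/2$ points of the new design have adjacent gaps of total length at most $4/n$. By Lemma 1(b) and $S\le h^{2q}$, one of these points can be deleted while raising $e$ by at most $Ch^{2q}/n$. The deletion does not lower $S$, and it keeps the mesh at most $\eta$ when $n\ge4/\eta$. Minimality of $T_n$ therefore gives $h^{2q+1}\le Ch^{2q}/n$. Thus $h\le K/n$ for a constant $K\ge1$.

*Step 2: most gaps are close to $1/n$.* Comparison with $G_n$ and Lemma 1(a) give
$$(\kappa-c+o(1))S(T_n)\le(\kappa-c+o(1))n^{-2q},$$
so $n^{2q}S(T_n)\to1$. Put $Q=\sum_i(g_i-1/n)^2>0$. Taylor's formula gives $x^{2q+1}-1-(2q+1)(x-1)\ge2q(x-1)^2$ for $x\ge0$. Hence

$$S(T_n)-n^{-2q}\ge2q\,n^{1-2q}Q. \tag{8}$$

It follows that
$$nQ=\int_0^1(ng_{\lfloor nx\rfloor}-1)^2dx\to0.$$
Along a further subsequence, $ng_{\lfloor nx\rfloor}$ and $ng_{\lfloor nx\rfloor-1}$ both tend to 1 for almost every $x$.

Let $u_i=t_i-i/n$. Then $u_0=u_n=0$ and $u_{i+1}-u_i=g_i-1/n$. By the Cauchy–Schwarz inequality,

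$$(u_i-u_j)^2\le nQ\to0\quad\text{for all }i,j. \tag{9}$$

*Step 3: interpolation.* Let $T_\theta$ have points $i/n+\theta u_i$, and put $\Phi(\theta)=(e-\kappa S)(T_\theta)$. For $0\le\theta<1$, the points are distinct and the mesh is at most $K/n$.

At $G_n$, the partial derivatives of $e-\kappa S$ are equal by symmetry, and they sum to zero by rotation invariance. So $\Phi'(0)=0$. Also
$$\frac{d^2}{d\theta^2}S(T_\theta)=2q(2q+1)\sum_i g_i(\theta)^{2q-1}(u_{i+1}-u_i)^2,$$
where $g_i(\theta)$ are the gaps of $T_\theta$. By (7), (9) and Proposition 1(a),

$$\Phi''(\theta)\ge-\big(o(1)+A_n(\theta)\big)\,n^{1-2q}Q,\qquad A_n(\theta)=n^{2q}{\sum}'|w_{ij}(T_\theta)|. \tag{10}$$

The primed sum is over pairs that are not neighbors, and the $o(1)$ is uniform in $\theta$.

Now $A_n(\theta)$ is at most the integral over the unit square of $n^{2q+2}|w_{\lfloor nx\rfloor,\lfloor ny\rfloor}(T_\theta)|$, with this function set to zero for equal or neighboring indices. The function is uniformly bounded, by Proposition 1(b). For each $\theta$ it tends to zero almost everywhere, by Step 2 and Proposition 1(c). Thus $\int_0^1A_n(\theta)\,d\theta\to0$.

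Integrate (10) twice, and use (8) and the continuity of $\Phi$ at 1. The result is
$$e(T_n)-e(G_n)\ge(\kappa-o(1))\big(S(T_n)-n^{-2q}\big).$$
Minimality bounds the left side by $c\,(S(T_n)-n^{-2q})$. Since $c<\kappa$ and $S(T_n)>n^{-2q}$, this is a contradiction, and the claim is proved.

*Step 4: the remaining assertions.* Take $n$ even and let the gaps alternate between $1/(2n)$ and $3/(2n)$. By Lemma 1(a), the ratio of $e(T)-e(G_n)$ to $S(T)-n^{-2q}$ tends to $\kappa$. So no $c>\kappa$ is possible.

Finally, take $\eta$ corresponding to $c=\kappa/2$. Designs with larger mesh have $e(T)\ge e_0>0$, by Lemma 1(c). Since $S\le1$ and $e(G_n)\to0$, they satisfy (5) with constant $e_0/2$ for large $n$. □

**Proof of Theorem 2:** Write $f(t)=\tilde f(mt)$, where $\tilde f$ satisfies (2) and (3) and has minimal period 1. The error of $T$ for $f$ equals the error of the design $(mt_i)$ for $\tilde f$. By the last assertion of Theorem 1, the rotations of $G_n$ are the only optimal designs for $\tilde f$ when $n\ge n_0$. A randomized algorithm averages $e$ over designs, which gives the second statement. The points $mi/n$ are distinct modulo 1 exactly when $\gcd(m,n)=1$, which gives the third. □

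### 3.2 Random Algorithm

**Corollary 1** *Assume (2) and (3), and let $q\ge1$. The $q$th moment of the error for $n$ independent uniform sites, divided by the smallest $q$th moment of any passive algorithm with $n$ sites, tends to $\Gamma(2q+2)$.*

**Proof:** Multiplication by $m$ preserves uniformity, so we may take $m=1$. The gaps have the beta distribution with parameters $1$ and $n-1$. Therefore
$$ES(T)=\frac{n\,\Gamma(2q+2)\Gamma(n)}{\Gamma(n+2q+1)}\sim\Gamma(2q+2)\,n^{-2q}.$$
For fixed $\eta$, the probability that $h>\eta$ is exponentially small, and $e$ is bounded. Now apply Lemma 1(a) and Theorem 2. □

For $q=1$ the limit is Calvin's factor 6, here as a limit of actual average errors and against the best passive algorithm.

## 4 SECOND DERIVATIVES OF THE AVERAGE ERROR

This section proves Proposition 1, so $m=1$ throughout.

Conditioning on a nondegenerate Gaussian vector $Y=y$ is always realized by regression: we replace $f$ by
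$$f+E[fY^{\mathsf T}]\operatorname{Cov}(Y)^{-1}(y-Y).$$
When $Y$ consists of values of $f$ and $f'$, this path depends continuously, in $C^2$, on $y$ and on the evaluation points. For $y=0$ it is independent of $Y$. By Jensen's inequality, conditioning on $Y=0$ therefore does not increase the moments (of order at least 1) of any seminorm.

We will also use the consequence $\Delta(T)\le h^2\|f''\|_\infty/8$ of Taylor's formula, which holds for every $C^2$ path.

### 4.1 A Formula for the Weights

Let $\varphi_{ij}$ be the density of $f(t_j)-f(t_i)$ at zero. Let $B=B_{ij}$ be the event that $f(t_r)<f(t_i)$ for all $r\ne i,j$. We show that (7) holds with

$$w_{ij}=-q\,\varphi_{ij}\,E\big[(f^*-f(t_i))^{q-1}f'(t_i)f'(t_j)\,1_B\ \big|\ f(t_j)=f(t_i)\big]. \tag{11}$$

On $B$, under this conditioning, $f^*-f(t_i)=\Delta(T)$.

The best observation is almost surely unique. By dominated convergence, $e$ is $C^1$ and
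$$\partial_ie=-q\,E\big[V\,1\{f(t_j)<f(t_i)\}\big],\qquad V=(f^*-f(t_i))^{q-1}f'(t_i)1_B,$$
for any $j\ne i$. The variable $V$ does not depend on $t_j$.

Put $Y(s)=f(s)-f(t_i)$. Let $\chi_\varepsilon$ be smooth and decreasing, equal to 1 below $-\varepsilon$ and to 0 above $\varepsilon$. For a short interval $[a,b]$ around $t_j$,

$$E\big[V\big(\chi_\varepsilon(Y(b))-\chi_\varepsilon(Y(a))\big)\big]=\int_a^bE\big[Vf'(s)\chi_\varepsilon'(Y(s))\big]ds. \tag{12}$$

The variables $f(t)$ are distinct points of a sphere in $L^2$, so no three of them are collinear. Hence $f(t_r)-f(t_i)$ has positive conditional variance given $Y(s)$, for $r\neq i,j$, and ties in the definition of $B$ have conditional probability zero. By regression and dominated convergence, $E[Vf'(s)\mid Y(s)=y]$ is jointly continuous in $y$, $s$ and the other points.

Letting $\varepsilon\to0$ in (12) shows that $\partial_j\partial_ie$ exists, is continuous, and equals $-w_{ij}$. The function $\partial_ie$ depends only on the differences $t_j-t_i$. It is therefore $C^1$, with $\partial_i^2e=\sum_{j\ne i}w_{ij}$. This proves (7).

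### 4.2 Neighboring Points

**Proof of Proposition 1(a):** Let $\lambda=\operatorname{Var}f'(0)$, and let $F_0$ be $f$ conditioned on $f'(0)=0$. Put $H_0=-F_0''(0)$ and
$$\mathcal E=\{H_0>0,\ F_0(t)<F_0(0)\text{ for all }t\ne0\}.$$
We first verify an instance of Rice's formula:

$$EH^q=(2\pi\lambda)^{-1/2}E[H_0^{q+1};\mathcal E]. \tag{13}$$

For $0<g<1$ we have $EH^q=g^{-1}E[H^q;x^*\in[0,g]]$. Condition on $f'(0)=gx$ and integrate over $x$. The conditioned path is $F_0+gx\beta$, where $\beta$ is a fixed function with $\beta'(0)=1$. For small $g$, the event $x^*\in[0,g]$ forces $|x|\le2\|F_0\|$, so dominated convergence applies.

Almost surely $H_0\ne0$. Also
$$\operatorname{Var}(F_0(t)-F_0(0))\ge\sum_kp_k(1-\cos2\pi kt)^2>0\qquad(t\ne0),$$
so Bulinskaya's lemma excludes a second critical point at height $F_0(0)$. Off $\mathcal E$, therefore, 0 is almost surely not a maximizer of $F_0$, and the event fails for small $g$. On $\mathcal E$ the maximizer is $gx/H_0+o(g)$, so the limiting event is $0<x<H_0$. This gives (13).

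Now take $t_i=0$ and $t_{i+1}=g$. Let $F_g$ be $f$ conditioned on $(f(g)-f(0))/g=0$. As $g\to0$, we have $F_g\to F_0$ in $C^2$, $\|F_g\|\le C\|f\|$, and $g\varphi_{i,i+1}\to(2\pi\lambda)^{-1/2}$. Since $F_g(g)=F_g(0)$, Taylor's formula gives
$$Z_g:=-g^{-2}F_g'(0)F_g'(g)\to H_0^2/4,\qquad |Z_g|\le\|F_g\|^2.$$
The negative part of $Z_g$ contributes to (11) at most
$$Cg\,h^{2q-2}E[\|f\|^{q-1}Z_g^-]=o(h^{2q-1})$$
in absolute value.

On $\mathcal E$, for small $g$, the path $F_g$ is strictly concave near 0 and lies below $F_g(0)$ outside $[0,g]$. So $B$ holds wherever the other points are, and $g^{-2}(F_g^*-F_g(0))\to H_0/8$. By Fatou's lemma and (13), the positive part of $Z_g$ contributes at least
$$(1-o(1))\,\frac{q\,g^{2q-1}}{\sqrt{2\pi\lambda}}\,E\Big[\Big(\frac{H_0}8\Big)^{q-1}\frac{H_0^2}4;\mathcal E\Big]=(1-o(1))\,2q(2q+1)\kappa\,g^{2q-1}.\qquad\square$$

### 4.3 A Uniform Bound for the Other Pairs

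Suppose that $t_i$ and $t_j$ are not neighbors, so both arcs between them contain design points. If $J=\{1\}$, then $B$ is incompatible with $f(t_i)=f(t_j)$. In that case $w_{ij}=0$ and parts (b) and (c) are trivial. Assume from now on that $J$ has at least two elements.

After a rotation, and an exchange of $i$ and $j$ if needed, take $t_i=0$ and $t_j=s\in(0,1/2]$. Expanding (2) about $s/2$, with new independent standard normal coefficients, gives

$$\begin{aligned}
Y_1&=f(s)-f(0)=2\sum\sqrt{p_k}\,\zeta_k\sin\pi ks,\\
Y_2&=f'(s)-f'(0)=-4\pi\sum k\sqrt{p_k}\,\xi_k\sin\pi ks,\\
Y_3&=f'(s)+f'(0)=4\pi\sum k\sqrt{p_k}\,\zeta_k\cos\pi ks.
\end{aligned}\tag{14}$$

Thus $Y_2$ is independent of $(Y_1,Y_3)$. Let $\sigma_1,\sigma_2$ be the standard deviations of $Y_1,Y_2$. Let $\sigma_3$ be the conditional standard deviation of $Y_3$ given $Y_1$. These are continuous in $s$. Since $m=1$, both $\sigma_1$ and $\sigma_2$ lie between $s/C$ and $Cs$.

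**Lemma 2** *The function $\sigma_3$ has finitely many zeros in $(0,1/2]$. Near a zero $s_0$ we have $\sigma_3\ge|s-s_0|/C$, and near 0 we have $\sigma_3\ge s^2/C$.*

**Proof:** The Cauchy–Binet formula gives
$$\sigma_1^2\sigma_3^2=64\pi^2\sum_{k<l}p_kp_lW_{kl}(s)^2,$$
where
$$W_{kl}(s)=l\sin\pi ks\cos\pi ls-k\sin\pi ls\cos\pi ks.$$
Differentiation yields
$$W_{kl}'(s)=\pi(k^2-l^2)\sin\pi ks\,\sin\pi ls.$$
Fix $k<l$ in $J$. The function $W_{kl}$ is analytic and has a zero of order exactly three at 0. This proves the first and last assertions.

If $\sigma_3(s_0)=0$, then $Y_3=\gamma Y_1$ at $s_0$ for some constant $\gamma$. Hence $2\pi k\cos\pi ks_0=\gamma\sin\pi ks_0$ for every $k\in J$. None of these sines can vanish, so $s_0$ is a simple zero of $W_{kl}$. □

**Lemma 3** *Let $F$ be a centered Gaussian element of $C^2$, and let $N$ be a continuous seminorm with $EN(F)^{q+3}\le A$, where $A\ge1$. Let $Z_1,Z_2$ be independent standard normal variables, jointly Gaussian with $F$. For all $\varepsilon_1,\varepsilon_2\in(0,\infty]$,*
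$$E\big[N(F)^{q+1};\ |Z_r|\le\varepsilon_rN(F),\ r=1,2\big]\le C_{A,q}\min(1,\varepsilon_1)\min(1,\varepsilon_2).$$
*A constraint with $\varepsilon_r=\infty$ is understood to be absent.*

**Proof:** Discard each constraint with $\varepsilon_r>1/(4A)$. Regress on the remaining variables, writing $F=\tilde F+\sum_r\beta_rZ_r$ with $\beta_r=E[Z_rF]$. Then $N(\beta_r)\le A$. On the event in question, $N(F)\le N(\tilde F)+N(F)/2$, so $N(F)\le2N(\tilde F)$.

The remaining $Z_r$ are independent of $\tilde F$ and have bounded densities. Integrating them out gives a factor $C\varepsilon_rN(\tilde F)$ for each. Finally, $EN(\tilde F)^{q+3}\le A$. □

**Proof of Proposition 1(b):** Let $F$ be $f$ conditioned on $Y_1=0$. Suppose we find a number $\delta$ and a seminorm $N$, with $N(F)\ge\|F''\|_\infty$ and $EN(F)^{q+3}\le C$, such that
$$|F'(0)|,\ |F'(s)|\le\delta N(F)\quad\text{on }B.$$
Apply Lemma 3 to the standardized versions of $Y_2$ and $Y_3$, using only $Y_2$ if $\sigma_3=0$. Then (11) gives

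$$|w_{ij}|\le Ch^{2q-2}\,\frac{\delta^2}{\sigma_1}\min\Big(1,\frac\delta{\sigma_2}\Big)\min\Big(1,\frac\delta{\sigma_3}\Big). \tag{15}$$

For an interval $I$, let $\omega_I(F)$ be the oscillation of $F''$ on $I$. Since $\omega_I(f)\le\int_I|f'''|$, each moment of $\omega_I(F)/|I|$ is bounded uniformly in $I$ and $s$.

On $B$, the values of $F$ at 0 and $s$ exceed its values at their neighbors. So $F$ has local maxima $a$ and $b$ with $|a|<h$ and $|b-s|<h$. At these points $F'=0$ and $F''\le0$. There are three cases.

*Case 1: $s$ is near 0.* A design point in $(0,s)$ has a value below $F(0)=F(s)$, so $F''\ge0$ somewhere in $(0,s)$. Since $F''(a)\le0$, the function $F''$ vanishes somewhere in $I=[-h,s+h]$. Hence $|F''|\le\omega_I(F)$ on $I$.

By Rolle's theorem and the existence of $a$ and $b$, the function $F'$ has a zero in $I$ within $\min(s,h)$ of each of 0 and $s$. Since $\min(s,h)|I|\le3sh$, we may take
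$$N(F)=\|F''\|_\infty+\omega_I(F)/|I|,\qquad\delta=3sh.$$
Lemma 2 gives $\sigma_1\sigma_2\sigma_3\ge s^4/C$, so (15) is at most $Ch^{2q+2}$.

*Case 2: $s$ is near a zero $s_0$ of $\sigma_3$.* By stationarity, the relation $Y_3=\gamma Y_1$ at $s_0$ gives
$$f'(x+s_0)+f'(x)=\gamma\,(f(x+s_0)-f(x))\quad\text{for all }x.$$
This linear identity is inherited by $F$. Differentiating it at $x=0$ yields

$$F''(s_0)+F''(0)=\gamma\,(F'(s_0)-F'(0)). \tag{16}$$

Put $\rho=|s-s_0|+h$, $I_0=[-\rho,\rho]$ and $I_1=s_0+I_0$. On $B$, both $|F'(0)|$ and $|F'(s_0)|$ are at most $\rho\|F''\|_\infty$. Since $F''(a)$ and $F''(b)$ are both nonpositive, (16) implies
$$|F''(a)|+|F''(b)|\le2|\gamma|\rho\|F''\|_\infty+\omega_{I_0}(F)+\omega_{I_1}(F).$$
Thus $|F''|\le\rho N(F)$ on $I_0\cup I_1$, where
$$N(F)=(1+2|\gamma|)\|F''\|_\infty+2\big(\omega_{I_0}(F)+\omega_{I_1}(F)\big)/\rho.$$
We may therefore take $\delta=h\rho$.

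Here $\sigma_1$ and $\sigma_2$ are bounded below. If $|s-s_0|\le h$, then $\delta^2\le4h^4$. Otherwise $\sigma_3\ge\rho/C$, and $\delta^4/\sigma_3\le Ch^4$. In both events (15) is at most $Ch^{2q+2}$.

*Case 3: $s$ is outside fixed neighborhoods of 0 and of the zeros of $\sigma_3$.* All three standard deviations are bounded below. Take $N(F)=\|F''\|_\infty$ and $\delta=h$. □

### 4.4 Cancellation of the Leading Term

When $\sigma_3(s)>0$, let $R_s$ be $f$ conditioned on $f(s)=f(0)$ and $f'(0)=f'(s)=0$. If $f$ is a trigonometric polynomial, this conditioning may leave little randomness. We must check that it does not force a third peak of the same height.

**Lemma 4** *For almost every $s\in(0,1/2)$, almost surely there is no point $t\notin\{0,s\}$ of the circle with $R_s(t)=R_s(0)$ and $R_s'(t)=0$.*

**Proof:** Write $r=s/2$ and $X(t)=R_s(t)-R_s(0)$. Suppose that $X(t)$ and $X'(t)$ both have variance zero at $t=r+v$. Then $f(t)-f(0)$ and $f'(t)$ are linear combinations of $Y_1,Y_2,Y_3$.

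For $k<l$ in $J$, put $\Lambda(v)=(\cos2\pi kv,\cos2\pi lv)$. Comparing the coefficients of $\xi_k$ and $\xi_l$ with (14) shows that $\Lambda(v)-\Lambda(r)$ and $\Lambda'(v)$ are multiples of $\Lambda'(r)$. Hence the function
$$\Psi(r,v)=\det\big(\Lambda'(r),\Lambda(v)-\Lambda(r)\big)$$
satisfies $\Psi=\partial_v\Psi=0$ at $(r,v)$.

The determinant $\det(\Lambda'(r),\Lambda''(r))=(2\pi)^3kl\,W_{kl}(s)$ vanishes for only finitely many $s$. Exclude these. If $\Lambda(v)\ne\Lambda(r)$, then
$$\partial_r\Psi=\det\big(\Lambda''(r),\Lambda(v)-\Lambda(r)\big)\ne0.$$
In that case $r$ is a critical value of the projection $(r,v)\mapsto r$ on the smooth curve $\{\Psi=0,\ \partial_r\Psi\ne0\}$. By Sard's theorem such $r$ form a null set.

Exclude these null sets for all pairs $k<l$ in $J$, and exclude rational $r$. We are left with $\cos2\pi kv=\cos2\pi kr$ for every $k\in J$. So for each $k\in J$, either $k(v-r)$ or $k(v+r)$ is an integer. Since $r$ is irrational, the same sign occurs for every $k$. Since $m=1$, it follows that $v=\pm r$ modulo 1, that is, $t\in\{0,s\}$.

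For the remaining $s$, every $t\notin\{0,s\}$ with $\operatorname{Var}X(t)=0$ therefore has $\operatorname{Var}X'(t)>0$. Such points are isolated, hence countable, and almost surely $X'$ vanishes at none of them. Bulinskaya's lemma covers the points where $\operatorname{Var}X(t)>0$. □

**Proof of Proposition 1(c):** Let $s$ satisfy Lemma 4 and $\sigma_3(s)>0$. Take $t_i=0$ and $t_j=s_n\to s$. The density $\pi_n$ of $(f(s_n)-f(0),f'(0),f'(s_n))$ is bounded uniformly for large $n$, and it converges locally uniformly.

Conditioning this vector to equal $(0,x/n,y/n)$ gives the path
$$F_n=R_{s_n}+n^{-1}(x\beta_n+y\tilde\beta_n).$$
The deterministic functions $\beta_n,\tilde\beta_n$ are bounded in $C^2$. Also $\|R_{s_n}\|\le C\|f\|$, and $F_n\to R:=R_s$ in $C^2$. Formula (11) becomes

$$n^{2q+2}w_{ij}=-q\,E\iint xy\,\pi_n(0,x/n,y/n)\,(n^2\Delta)^{q-1}1_B\,dx\,dy, \tag{17}$$

where $\Delta$ and $B$ are evaluated on $F_n$.

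On $B$ there are critical points within $h=O(1/n)$ of 0 and of $s_n$, so $|x|+|y|\le C\|F_n\|$. For large $n$ this implies $|x|+|y|\le C\|f\|$ and $n^2\Delta\le C\|f\|$. Dominated convergence therefore applies to (17).

Put $H_1=-R''(0)$ and $H_2=-R''(s)$. At the two neighbors of 0, the quantity $n^2(F_n-F_n(0))$ tends to $\pm x-H_1/2$. At the two neighbors of $s_n$ it tends to $\pm y-H_2/2$. So $B$ eventually fails if $|x|>H_1/2$ or $|y|>H_2/2$. It also eventually fails if $\max R>R(0)$, because the mesh tends to zero.

Apart from a null set of $(x,y)$, the only remaining case is
$$|x|<H_1/2,\qquad|y|<H_2/2,\qquad\max R=R(0).$$
By Lemma 4, the only maximizers of $R$ are then 0 and $s$, almost surely. For large $n$, the path $F_n$ is strictly concave on fixed neighborhoods of these points and lies below $F_n(0)$ outside them. By concavity, the inequalities at the four neighbors extend to the other design points in these neighborhoods. Thus $B$ eventually holds, and
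$$n^2\Delta\to\max\Big(\frac{x^2}{2H_1},\frac{y^2}{2H_2}\Big).$$

In every case the limiting integrand in (17) is $xy$ times a function that is even in $x$. Its integral is zero. □

## 5 PROBABILITIES ON NON-GAUSSIAN FUNCTIONS

Stationarity, analytic paths and a unique quadratic peak are enough for Calvin's limit theorems. They are not enough for the exact optimality of large grids.

**Example 2** Let $U,V$ be independent and uniform on $[0,1]$, let $\varepsilon=V^4$, and put
$$f(t)=\cos4\pi(t-U)+\varepsilon\cos2\pi(t-U).$$
This process is strictly stationary and has a unique nondegenerate maximum at $U$. We show that $E\Delta(G_{n-1})<E\Delta(G_n)$ for all large even $n$.

For even $n$, the grid point nearest to $U$ maximizes both cosines over $G_n$. The mean error given $\varepsilon$ is therefore
$$b_n(\varepsilon)=2n\int_0^{1/(2n)}(1+\varepsilon-\cos4\pi z-\varepsilon\cos2\pi z)\,dz=\frac{(4+\varepsilon)\pi^2}{6n^2}+O(n^{-4}),$$
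uniformly in $\varepsilon$.

Using the point nearest to $U$, the conditional mean error of $G_{n-1}$ is at most $b_{n-1}(\varepsilon)=b_n(\varepsilon)+O(n^{-3})$. Since $n-1$ is odd, doubling permutes $G_{n-1}$. Using the point that maximizes the first cosine, the same conditional mean is also at most $\pi^2/(6(n-1)^2)+2\varepsilon$.

On the event $\varepsilon\le n^{-2}$, which has probability $n^{-1/2}$, the smaller grid thus gains at least $(\pi^2/2-2-o(1))n^{-2}$. Off this event it loses at most $O(n^{-3})$. Hence
$$E\Delta(G_n)-E\Delta(G_{n-1})\ge(\pi^2/2-2-o(1))\,n^{-5/2}>0.\qquad\square$$

## 6 CONCLUSIONS

For nonconstant stationary Gaussian functions on the circle with three mean square derivatives, and for each error moment of order at least one, the optimal passive algorithms are now identified for all large sample sizes. When the minimal period is 1, inequality (5) also bounds from below the price of every departure from equal spacing.

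The case $q=1$ has a geometric reading, through the relation between Gaussian maxima and mean width (see Kabluchko, Litvak and Zaporozhets 2015). Consider the trigonometric curve $(\sqrt{p_k}\cos2\pi kt,\sqrt{p_k}\sin2\pi kt)_{k\in J}$ with $J$ finite and $\gcd J=1$. For large $n$, the inscribed polytope with at most $n$ vertices and greatest mean width is the equally spaced one.

Our argument gives no explicit value of $n_0$, and it does not give a single threshold for all $q$. It also leaves open whether fewer than three mean square derivatives suffice.
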